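\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\prox}{\mathrm{prox}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Sparse identification with unknown orders:\\ a reachability analysis for the Elastic-net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the orders of an ARX model are unknown, it is common to overestimate them and to let an $\ell_1$ or Elastic-net penalty discard the redundant parameters. We ask which systems are identified in this way from noise-free data, and from how many measurements. Both answers are given by a control problem. Up to a boundary case, a system can be identified for all order bounds if and only if it can be steered to a pattern fixed by its own coefficients, with the other past inputs and outputs confined to $[-1,1]$. With white Gaussian input and order bound $N\to\infty$, recovery then has a sharp threshold at $2E\log N$ measurements, where $E$ is the least energy of such a trajectory. Thus $E$ takes the place that sparsity has in compressed sensing. As examples, the $\ell_1$ penalty identifies a first-order system if $|a|+|b|>1$ and fails if $|a|+|b|<1$, and it never identifies a system whose impulse response is a positive sum of two or more decaying exponentials.
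\end{abstract}

\section{INTRODUCTION}
The orders and delays of a dynamical system are rarely known before it is identified. Sparse optimization offers a simple remedy: one writes an autoregressive model with exogenous input (ARX) that has many more lags than necessary, and penalizes its coefficients as in the Lasso \cite{tib96} or the Elastic-net \cite{zou05}. If there are fewer measurements than coefficients, this is called compressive system identification \cite{tot11,san11}, after compressed sensing (CS, \cite{fou13}).

Fosson \cite{fos18} brought this approach online. That work bounds the dynamic regret of iterative soft thresholding (IST) for the Elastic-net (see \cite{bal26} for later developments), and uses IST to track a first-order system with 20 candidate coefficients from blocks of 15 measurements. A regret bound, however, compares the algorithm with the minimizers of the Elastic-net. Whether these are close to the true coefficients depends on the matrix of past outputs and inputs. As noted in \cite{fos18}, the bounds for this matrix in \cite{tot11,san11} are not tight, and its analysis is left open there.

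The usual CS conditions cannot close this gap. If a system has $k$ non-zero coefficients and both orders are overestimated, its own equation, delayed by one step, is a linear relation among $k+1$ columns of the noise-free matrix. Hence no condition that guarantees the recovery of all $k$-sparse vectors can hold, for any input and any number of rows. On the other hand, the matrix is generated by the very vector that we seek, and only that vector needs to be recovered.

Our aim is therefore to determine which systems are recovered from their own data, and at what cost. We associate with each system a reachability index $\rho$ and prove the following.
\begin{itemize}
\item[-] If $\rho>1$ and the order bounds are large enough, recovery fails for every input and every number of measurements. If $\rho<1$, it succeeds for every sufficiently rich input, including periodic inputs of the kind used in \cite{fos18} (Theorem \ref{th:index}).
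\item[-] If $\rho<1$ and the input is white Gaussian, the necessary and sufficient number of measurements is logarithmic in the order bounds. We find the exact constant (Theorem \ref{th:threshold}) and a finite-sample bound (Theorem \ref{th:finite}).
\item[-] When a larger equivalent model has a smaller penalty, online IST has a bias that does not vanish with the regularization weight. No other strongly convex penalty excludes such models for all systems (Propositions \ref{pr:ist} and \ref{pr:penalty}).
\end{itemize}

Section \ref{sec:ps} formulates the problem, and Section \ref{sec:pa} translates it into a control problem. The results are proved in Section \ref{sec:ra} and applied to explicit families of systems in Section \ref{sec:ex}.

\section{PROBLEM STATEMENT}\label{sec:ps}
Sequences are indexed by $\Z$, and $\zeta$ is the backward shift, $(\zeta x)_j=x_{j-1}$. We consider the system
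\begin{equation}\label{eq:arx}
\alpha y=\beta u+e,\qquad \alpha(\zeta)=1-\sum_{p=1}^{P_0}a_p\zeta^p,\qquad \beta(\zeta)=\sum_{q=1}^{Q_0}b_q\zeta^q,
\end{equation}
with $P_0=\deg\alpha$ and $Q_0=\deg\beta$. The noise $e$ is zero, except in Section \ref{sec:cons}.
\begin{assumption}\label{as:sys}
The polynomials $\alpha$ and $\beta\neq0$ are coprime, and $\alpha$ has no roots in $|\zeta|\leq1$.
\end{assumption}
The impulse response $h$, defined by $\beta/\alpha=\sum_{l\geq1}h_l\zeta^l$, then decays geometrically. Only bounds $P\geq P_0$ and $Q\geq Q_0$ are known. Setting $a_p=0$ for $p>P_0$ and $b_q=0$ for $q>Q_0$, the unknown is
$$v=(a_1,\dots,a_P,b_1,\dots,b_Q)^T\in\R^n,\qquad n=P+Q.$$
We denote its support by $S$ and put $k=|S|$. A block of $m$ measurements reads $\mathbf y=(y_1,\dots,y_m)^T=Av$, where the $i$-th row of $A\in\R^{m,n}$ is
$$(y_{i-1},\dots,y_{i-P},u_{i-1},\dots,u_{i-Q}).$$
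We write $A_S$ for the submatrix with columns in $S$. The Elastic-net cost with weights $\lambda>0$ and $\mu\geq0$ is
\begin{equation}\label{eq:en}
f(x)=\frac12\|\mathbf y-Ax\|_2^2+\lambda R(x),\qquad R(x):=\|x\|_1+\frac{\eta}{2}\|x\|_2^2,\qquad \eta:=\frac\mu\lambda .
\end{equation}
As $\lambda\to0$ with $\eta$ fixed, its minimizers approach the solutions of
\begin{equation}\label{eq:bp}
\min_{x\in\R^n}R(x)\quad\text{subject to}\quad Ax=Av .
\end{equation}
We say that $v$ is \emph{recovered} if it is the unique solution of \eqref{eq:bp}. Throughout, $\eta\geq0$ is arbitrary and fixed; $\eta=0$ gives basis pursuit.

The natural competitors of $v$ are its \emph{multiples}, that is, the coefficient vectors of the pairs $(c\alpha,c\beta)$, where $c$ is a polynomial with $c(0)=1$. They have the same transfer function as $v$.

\section{PROPOSED APPROACH}\label{sec:pa}
We read the optimality conditions of \eqref{eq:bp} as constraints on a trajectory of the system that is being identified.

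\subsection{Certificates are trajectories}
Let $s_i:=\sign(v_i)+\eta v_i$ for $i\in S$, so that
$$\partial R(v)=\{g\in\R^n:\ g_S=s,\ |g_i|\leq1\text{ for }i\notin S\}.$$
A \emph{certificate} is a vector $w\in\R^m$ with $A^Tw\in\partial R(v)$. It is \emph{strict} if $|(A^Tw)_i|<1$ for all $i\notin S$. We use two standard facts \cite{fuc04,fou13}. First, $v$ solves \eqref{eq:bp} if and only if a certificate exists; this is the Lagrange multiplier rule. Second, $v$ is then the unique solution if $\eta>0$, or if the certificate is strict and $A_S$ has rank $k$. Indeed, for $g=A^Tw$ and $Ad=0$,
$$R(v+d)-R(v)\geq\sum_{i\notin S}(|d_i|-g_id_i)+\frac\eta2\|d\|_2^2 .$$

A \emph{trajectory} is a pair $X=(Y,U)$ of real sequences with $\alpha Y=\beta U$. Its regressor at time zero is
$$\phi(X):=(Y_{-1},\dots,Y_{-P},U_{-1},\dots,U_{-Q})^T .$$
By linearity and time invariance, every $w\in\R^m$ defines a trajectory $X^w=(Y^w,U^w)$ through
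\begin{equation}\label{eq:Xw}
Y^w_j:=\sum_{i=1}^mw_iy_{i+j},\qquad U^w_j:=\sum_{i=1}^mw_iu_{i+j},\qquad\text{and}\qquad A^Tw=\phi(X^w).
\end{equation}

\subsection{Reachability index and energy region}
We call a trajectory \emph{matched} if $\phi(X)_S=s$. The \emph{peak} of a trajectory is its amplitude at the remaining past times:
$$\pi(X):=\sup\Big(\{|Y_{-p}|:\ p\geq1,\ a_p=0\}\cup\{|U_{-q}|:\ q\geq1,\ b_q=0\}\Big).$$
The \emph{reachability index} and the \emph{energy region} of the system are
\begin{align*}
\rho&:=\inf\{\pi(X):\ X\text{ matched}\},\\
\En&:=\big\{(\kappa_y,\kappa_u)\in\R^2:\ \text{some matched $X$ has }\pi(X)\leq1,\ \|Y\|_2^2\leq\kappa_y,\ \|U\|_2^2\leq\kappa_u\big\}.
\end{align*}
The peak concerns only the past, whereas the energies are summed over all of $\Z$. Both objects depend on $\alpha$, $\beta$ and $\eta$ alone. The set $\En$ is convex, and its boundary is the trade-off curve of a linear-quadratic control problem with amplitude constraints.

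\subsection{Related literature}
The closest works are \cite{tot11,san11}, which study $\ell_1$ estimation of sparse ARX models from few data and discuss sufficient conditions for recovery. When noise drives the equation, the population covariance of the regressors is non-singular, and consistency results are available; see \cite{roj14}, and \cite{fat19} for fully observed states. For ARMA models, Wilms, Basu, Bien and Matteson \cite{wil17} define their target as the equivalent model with the least strongly convex penalty, and show how to estimate it. We ask when the model with the least penalty is the minimal one. For matrices with independent Gaussian entries and very sparse vectors, the threshold $2k\log n$ is classical \cite{don09,wai09}. For convolution matrices without output columns, restricted isometry bounds are given in \cite{kra14}. We know of no earlier characterization of the recoverable ARX systems, and of no sharp threshold for the ARX matrix.

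Several of our tools are borrowed. The parametrization of trajectories in Lemma \ref{lem:traj}, and the view that shifts of one record span other trajectories, come from behavioral systems theory \cite{pol98,wil05}. Duality between $\ell_1$ problems over polynomial multiples and bounded sequences is familiar from $\ell_1$-optimal control \cite{dah87}. The net argument in Lemma \ref{lem:lower} is the usual one for random polytopes, in the line of \cite{glu88}.

\section{RECOVERY ANALYSIS}\label{sec:ra}
We first treat arbitrary inputs, then Gaussian inputs, and finally derive consequences for online IST and for other penalties. Assumption \ref{as:sys} holds throughout.

\subsection{Arbitrary inputs}
Let $\V\subseteq\R^n$ be the space of the regressors $\phi(X)$ of all trajectories. By \eqref{eq:Xw}, it contains the rows of $A$. For $d\in\R^n$, put $d^y(\zeta):=\sum_{p=1}^Pd_p\zeta^p$ and $d^u(\zeta):=\sum_{q=1}^Qd_{P+q}\zeta^q$, so that $\langle d,\phi(X)\rangle=(d^yY+d^uU)_0$. We fix polynomials $\alpha',\beta'$ with $\alpha'\alpha+\beta'\beta=1$.

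\begin{lemma}\label{lem:traj}
(a) The trajectories are the pairs $(\beta\xi,\alpha\xi)$, where $\xi$ is any sequence, and $\xi=\alpha'U+\beta'Y$.

(b) $v+\V^\perp$ is the set of multiples of $v$ with orders at most $P$ and $Q$.

(c) Every vector of $\R^k$ equals $\phi(X)_S$ for some finitely supported trajectory $X$.
\end{lemma}
\begin{proof}
(a) Each such pair is a trajectory. Conversely, if $\alpha Y=\beta U$ and $\xi=\alpha'U+\beta'Y$, then $\alpha\xi=(\alpha'\alpha+\beta'\beta)U=U$, and likewise $\beta\xi=Y$.

(b) By (a), $d\perp\V$ if and only if $d^y\beta+d^u\alpha=0$. Since $\alpha,\beta$ are coprime and $d^y(0)=0$, this means that $d^y=(1-c)\alpha$ and $d^u=(c-1)\beta$ with $c(0)=1$. The polynomials of $v+d$ are $(\alpha-d^y,\beta+d^u)=(c\alpha,c\beta)$.

(c) The vector $\phi(X)$ depends on finitely many entries of $\xi$, so finitely supported trajectories already give all of $\V$. If the projection of $\V$ on the coordinates in $S$ were not onto, some non-zero $d\perp\V$ would be supported in $S$. Then $\deg(c\beta)\leq Q_0$ in (b), which forces $c=1$ and $d=0$.
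\end{proof}

\begin{theorem}\label{th:index}
(a) $\rho>1$ if and only if some multiple $v'$ has $R(v')<R(v)$. In this case, as soon as $P$ and $Q$ are at least the orders of $v'$, the vector $v$ does not solve \eqref{eq:bp}, for any input and any $m$.

(b) Let $\rho<1$, or let $\rho=1$ and $\eta>0$. Then $v$ is recovered whenever the rows of $A$ span $\V$.

(c) The rows of $A$ span $\V$ if $(y,u)$ has period $m\geq\max\{P+Q_0,Q+P_0\}$ and none of the $m$ discrete Fourier coefficients of $u$ vanishes.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:claim}
\rho\leq1\quad\Longleftrightarrow\quad\V\cap\partial R(v)\neq\emptyset\ \text{ for all }P\geq P_0,\ Q\geq Q_0 .
\end{equation}
If $\rho\leq1$, take matched trajectories whose peaks tend to $\rho$. Their regressors are bounded, and any limit point lies in $\V\cap\partial R(v)$. Conversely, for $P=Q=N$ take $X^N$ with $\phi(X^N)\in\partial R(v)$. A diagonal subsequence converges at every time $j\leq-1$, and the limit satisfies the system equation at these times. Continuing it with $U_j=0$ for $j\geq0$ gives a matched trajectory with peak at most one.

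(a) The condition $\V\cap\partial R(v)\neq\emptyset$ says that $v$ minimizes $R$ on $v+\V^\perp$. The equivalence thus follows from \eqref{eq:claim} and Lemma \ref{lem:traj}(b). Moreover, $Av'=Av$ because $\V^\perp\subseteq\ker A$.

(b) Every element of $\V$ has the form $A^Tw$. Hence a certificate exists by \eqref{eq:claim}, and a strict one exists if $\rho<1$. Lemma \ref{lem:traj}(c) shows that $A_S$ has rank $k$.

(c) Let $Ad=0$. The sequence $d^yy+d^uu$ vanishes over one period, hence everywhere. Applying $\alpha$ gives $(d^y\beta+d^u\alpha)u=0$. The polynomial $d^y\beta+d^u\alpha$ therefore vanishes at all $m$-th roots of unity. It also vanishes at the origin and has degree at most $m$, so it is zero. Thus $\ker A=\V^\perp$.
\end{proof}

\subsection{Gaussian inputs}
We now consider far fewer measurements than are needed to span $\V$.
\begin{assumption}\label{as:gauss}
The inputs $u_j$, $j\in\Z$, are independent standard Gaussian variables, and $y=h*u$.
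\end{assumption}
This assumption holds in the whole subsection. In the asymptotic statements the system is fixed, and $m,P,Q\to\infty$ with
\begin{equation}\label{eq:scaling}
\frac{m}{2\log P}\to\kappa_y,\qquad\frac{m}{2\log Q}\to\kappa_u,\qquad\kappa:=(\kappa_y,\kappa_u)\in(0,\infty)^2 .
\end{equation}
Logarithms are natural, and ``w.h.p.'' means with probability tending to one. Four lemmas prepare the main result.

\begin{lemma}\label{lem:finite}
Let $\rho<1$. Then some finitely supported matched trajectory has $\pi(X)<1$; in particular, $\En\neq\emptyset$. If $\kappa$ is interior to $\En$, we can also require $\|Y\|_2^2<\kappa_y$ and $\|U\|_2^2<\kappa_u$.
\end{lemma}
\begin{proof}
Take a matched $X=(\beta\xi,\alpha\xi)$ with $\pi(X)<1$. By Lemma \ref{lem:traj}(a), $\xi$ is bounded on $j\leq-1$. Put $\chi_j:=\min\{1,\max\{0,2+j/L\}\}$ for $j\leq-1$ and $\chi_j:=0$ for $j\geq0$. The trajectory generated by $(\chi_j\xi_j)_j$ is finitely supported, and it is matched for large $L$. Since $\chi$ is $1/L$-Lipschitz on $j\leq-1$, its value at these times is $\chi_jX_j+O(1/L)$, uniformly in $j$. Its peak is thus less than one for large $L$. Call it $X'$.

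If $\kappa$ is interior to $\En$, some matched $X''$ has $\pi(X'')\leq1$ and energies strictly below $\kappa_y,\kappa_u$. For small $\epsilon>0$, the matched trajectory $(1-\epsilon)X''+\epsilon X'$ satisfies all three strict inequalities, and its sequence $\xi$ is in $\ell_2$. Truncating $\xi$ to a long interval preserves the matching and changes the trajectory arbitrarily little in $\ell_2$, hence also in $\ell_\infty$.
\end{proof}

\begin{lemma}\label{lem:quad}
For $g,g'\in\ell_1$, let $Z:=\frac1m\sum_{i=1}^m(g*u)_i(g'*u)_i$. Then $\mathbb EZ=\langle g,g'\rangle$ and $\mathrm{Var}\,Z\leq2\|g\|_1^2\|g'\|_2^2/m$. For $x>0$, with probability at least $1-2e^{-x}$,
$$|Z-\mathbb EZ|\leq2\|g\|_1\left(\|g'\|_2\sqrt{x/m}+\|g'\|_1\,x/m\right).$$
\end{lemma}
\begin{proof}
The mean is immediate. The map $T_g:\ell_2\to\R^m$ that gives the entries $1,\dots,m$ of the convolution with $g$ has operator norm at most $\|g\|_1$ and Frobenius norm $\sqrt m\|g\|_2$. Diagonalizing the symmetric part of $T_g^*T_{g'}/m$, we can write $Z-\mathbb EZ=\sum_l\theta_l(G_l^2-1)$ with independent standard Gaussian $G_l$, where $\|\theta\|_2\leq\|g\|_1\|g'\|_2/\sqrt m$ and $\|\theta\|_\infty\leq\|g\|_1\|g'\|_1/m$. Such a sum has variance $2\|\theta\|_2^2$, and its modulus exceeds $2\|\theta\|_2\sqrt x+2\|\theta\|_\infty x$ with probability at most $2e^{-x}$; see \cite[Section 2.4]{bou13}.
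\end{proof}

To reproduce a given trajectory from the data, we correlate its input with the applied one. For $U\in\ell_1$ and $X=(h*U,U)$, define $w=w(X)$ by
$$w_i:=\frac1m\sum_lU_lu_{i+l},\qquad i=1,\dots,m .$$
By stability, every finitely supported trajectory has this form. The variables $U^w_j$ and $Y^w_j$ are as in Lemma \ref{lem:quad}, with $g'_l=U_{-l}$ and with $g$ a shift of the unit impulse or of $h$, respectively. In particular,
\begin{equation}\label{eq:mean}
\mathbb E\,U^w_j=U_j,\qquad\mathbb E\,Y^w_j=\sum_lh_{l+j}U_{-l}=Y_j .
\end{equation}

\begin{lemma}\label{lem:upper}
Assume \eqref{eq:scaling}. Let $X\neq0$ be a finitely supported trajectory and $w=w(X)$. Then $A_S^Tw\to\phi(X)_S$ in probability. Moreover, $\max_{i\notin S}|(A^Tw)_i|\leq\theta$ w.h.p.\ for every
$$\theta>\max\left\{\pi(X),\ \|Y\|_2/\sqrt{\kappa_y},\ \|U\|_2/\sqrt{\kappa_u}\right\}.$$
\end{lemma}
\begin{proof}
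Let $U$ be supported in $[-L,L]$. Consider first the times $-(m+L)<j\leq-1$. By \eqref{eq:mean}, Lemma \ref{lem:quad} with $x=2\log m$, and a union bound, w.h.p.\ $X^w_j=X_j+O(\sqrt{\log m/m})$ at all these times. This proves the first claim, and the second for these lags.

Now let $j\leq-(m+L)$. The vector $w$ depends only on the inputs $u_t$ with $t>-L$, while $u_{i+j}$ and $y_{i+j}$, $i\leq m$, depend only on those with $t\leq-L$. Given $w$, the variables $U^w_j$ and $Y^w_j$ are therefore centered Gaussian, with variances
$$V_u=\|w\|_2^2,\qquad V_y=\sum_l\Gamma_l\sum_iw_iw_{i+l},\qquad\Gamma_l:=\sum_th_th_{t+l},$$
where $w_i=0$ outside $[1,m]$. For each fixed $l$, Lemma \ref{lem:quad} gives $m\sum_iw_iw_{i+l}\to\sum_tU_tU_{t+l}$ in probability. These sums are bounded in modulus by $m\|w\|_2^2$, and $\Gamma\in\ell_1$. Hence, in probability,
$$mV_u\to\|U\|_2^2,\qquad mV_y\to\sum_l\Gamma_l\sum_tU_tU_{t+l}=\|h*U\|_2^2=\|Y\|_2^2 .$$
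The conditional probability that $|Y^w_j|>\theta$ for some $-P\leq j\leq-(m+L)$ is at most
$$2P\exp\left(-\frac{\theta^2}{2V_y}\right)=2P^{\,1-\theta^2\kappa_y/\|Y\|_2^2+o(1)},$$
which tends to zero in probability. The same argument applies to $U^w$, with $Q$ in place of $P$.
\end{proof}

The next lemma gives a converse that holds for all vectors simultaneously, so that it applies to any certificate, however it depends on the data.

\begin{lemma}\label{lem:lower}
Let $I$ be an interval of $M$ integers and $u^{(j)}:=(u_{i+j})_{i\in I}$. Let $M,K\to\infty$ with $M/(2\log K)\to\kappa_0\in(0,\infty)$, and put $\Lambda(g):=\max_{M\leq l\leq K}|\langle g,u^{(-l)}\rangle|$. For fixed $L$ and $\epsilon>0$, w.h.p.\ all $g\in\R^I$ satisfy
$$M\|g\|_2^2\leq(\kappa_0+\epsilon)\Lambda(g)^2,\qquad\sum_{|j|\leq L}\langle g,u^{(j)}\rangle^2\leq(\kappa_0+\epsilon)\Lambda(g)^2 .$$
\end{lemma}
\begin{proof}
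Let $J:=\lfloor K/M\rfloor$, so that $\log J\sim\log K$. The vectors $G_l:=u^{(-lM)}$, $l=1,\dots,J$, are independent and standard Gaussian. Fix $\delta\in(0,1)$. For a unit vector $g$ and large $J$, each event $|\langle g,G_l\rangle|\geq\sqrt{2(1-\delta)\log J}$ has probability at least $J^{-1+\delta/2}$. The probability that none occurs is at most $\exp(-J^{\delta/2})$. The unit sphere has a $\delta$-net with at most $(3/\delta)^M=J^{O(1)}$ points, so w.h.p.\ one of these events occurs at each point of the net.

By Gaussian concentration, $\|G_l\|_2>\sqrt M+2\sqrt{\log J}$ has probability at most $J^{-2}$. Thus w.h.p.\ $\max_l\|G_l\|_2\leq C\sqrt{\log J}$, where $C$ depends only on $\kappa_0$. Passing from the net to the sphere, w.h.p.
$$\Lambda(g)\geq\left(\sqrt{2(1-\delta)}-C\delta\right)\sqrt{\log J}\,\|g\|_2\qquad\text{for all }g .$$
For small $\delta$, this gives the first inequality, even with $\epsilon/2$ in place of $\epsilon$. By Lemma \ref{lem:quad}, the Gram matrix of the $2L+1$ vectors $u^{(j)}/\sqrt M$, $|j|\leq L$, tends in probability to the identity. Hence $\sum_{|j|\leq L}\langle g,u^{(j)}\rangle^2\leq(1+o(1))M\|g\|_2^2$ uniformly in $g$, and the second inequality follows.
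\end{proof}

We can now locate the phase transition.

\begin{theorem}\label{th:threshold}
Assume \eqref{eq:scaling}.

(a) If $\rho<1$ and $\kappa$ is interior to $\En$, then w.h.p.\ $v$ is recovered.

(b) If $\kappa\notin\En$, then w.h.p.\ $v$ does not solve \eqref{eq:bp}.
\end{theorem}
\begin{proof}
(a) Let $X^0$ be given by Lemma \ref{lem:finite}. By Lemma \ref{lem:traj}(c), choose finitely supported trajectories $X^1,\dots,X^k$ such that the vectors $\phi(X^l)_S$ form the standard basis of $\R^k$. Put $w^l:=w(X^l)$. By Lemma \ref{lem:upper}, in probability,
$$B:=A_S^T[w^1,\dots,w^k]\to I_k,\qquad A_S^Tw^0\to s .$$
So w.h.p.\ $B$ is invertible and $A_S$ has rank $k$, and $r:=B^{-1}(s-A_S^Tw^0)\to0$ in probability. The vector $w:=w^0+\sum_{l=1}^kr_lw^l$ satisfies $A_S^Tw=s$. By Lemma \ref{lem:upper} again, there are constants $\theta<1$ and $C$ such that w.h.p.
$$\max_{i\notin S}|(A^Tw)_i|\leq\theta+C\|r\|_1<1 .$$
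Thus $w$ is a strict certificate.

(b) Fix $L$ and $\epsilon>0$. We claim that w.h.p.\ every certificate $w$ satisfies
\begin{equation}\label{eq:energy}
\sum_{|j|\leq L}(U^w_j)^2\leq\kappa_u+\epsilon,\qquad\sum_{|j|\leq L}(Y^w_j)^2\leq\kappa_y+2\epsilon .
\end{equation}
Apply Lemma \ref{lem:lower} with $I=[1,m]$, $K=Q$ and $g=w$. Here $\langle w,u^{(j)}\rangle=U^w_j$, so $\Lambda(w)\leq1$ once $m>Q_0$. This gives the first bound, and also $\|w\|_1^2\leq m\|w\|_2^2\leq\kappa_u+\epsilon$.

For the second bound, let $D:=\lceil\sqrt m\rceil$ and $\tilde y_t:=\sum_{l=1}^Dh_lu_{t-l}$. Each $y_t-\tilde y_t$ is Gaussian with a variance that is exponentially small in $D$, and $\log(P+m+L)=O(m)$. Hence, in probability,
$$\delta_m:=\sqrt{\kappa_u+\epsilon}\ \max_{1-P\leq t\leq m+L}|y_t-\tilde y_t|\to0 .$$
On $I=[1-D,m]$ define $g_t:=\sum_{l=1}^Dh_lw_{t+l}$. Then $\langle g,u^{(j)}\rangle=\sum_iw_i\tilde y_{i+j}$, which differs from $Y^w_j$ by at most $\delta_m$ for $-P\leq j\leq L$. We apply Lemma \ref{lem:lower} with $M=m+D\sim m$ and $K=P$. Since $\Lambda(g)\leq1+\delta_m$ once $m>P_0$, we get
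$$\Big(\sum_{|j|\leq L}(Y^w_j)^2\Big)^{1/2}\leq\sqrt{\kappa_y+\epsilon}\,(1+\delta_m)+\sqrt{2L+1}\,\delta_m ,$$
which proves \eqref{eq:energy}.

Suppose now that the probability that a certificate exists does not tend to zero. Then, for each $L$ and $\epsilon=1/L$, there is a realization with $P,Q\geq L$ that has a certificate satisfying \eqref{eq:energy}. Its trajectory $X^w$ is matched, and it is bounded by one at the lags up to $L$ that are not in $S$. As $L\to\infty$, a diagonal subsequence of these trajectories converges at every $j\in\Z$. The limit is a matched trajectory with peak at most one, and by Fatou's lemma its energies are at most $\kappa_y$ and $\kappa_u$. Therefore $\kappa\in\En$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\rho<1$, $P=Q=N\to\infty$, and
$$E:=\inf\left\{\max\{\|Y\|_2^2,\|U\|_2^2\}:\ X\text{ matched},\ \pi(X)\leq1\right\}.$$
Then $1\leq E<\infty$. For every $\epsilon\in(0,2)$, w.h.p.\ $v$ is recovered if $m\geq(2+\epsilon)E\log N$, and w.h.p.\ it is not recovered if $m\leq(2-\epsilon)E\log N$.
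\end{corollary}
\begin{proof}
Since $\beta\neq0$, matched trajectories have $\|U\|_2\geq1$. Finiteness follows from Lemma \ref{lem:finite}. The point $(t,t)$ is interior to $\En$ for $t>E$ and outside $\En$ for $t<E$. Adding rows to $A$ preserves recovery, so it suffices to apply Theorem \ref{th:threshold} with $m\sim(2\pm\epsilon)E\log N$.
\end{proof}

The same construction gives a non-asymptotic bound, in which the system may vary with $n$. Let $H:=\max\{1,\|h\|_1\}$, and let $\sigma^2$ be the least eigenvalue of $\Sigma:=\mathbb E[A_S^TA_S]/m$. It is positive, because a null vector of $\Sigma$ would be an element of $\V^\perp$ supported in $S$.

\begin{theorem}\label{th:finite}
Let $X=(h*U,U)$ be matched, with $U\in\ell_1$ and $\pi(X)\leq1-\delta$ for some $\delta>0$. Let $\epsilon\in(0,1)$. There is an absolute constant $C$ such that $v$ is recovered with probability at least $1-\epsilon$ whenever
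$$m\geq C\left(\frac{H^2\|U\|_2^2}{\delta^2}+\frac{H\|U\|_1}{\delta}\right)\log\frac{8n}{\epsilon}+\frac{CkH^4}{\epsilon\sigma^2}\left(\frac{\|U\|_2^2}{\delta^2}+\frac{k}{\sigma^2}\right).$$
\end{theorem}
\begin{proof}
Let $w=w(X)$ and $r:=s-A_S^Tw$. For large $C$, each of the following events fails with probability at most $\epsilon/4$:
\begin{itemize}
\item[(i)] $\|A^Tw-\phi(X)\|_\infty\leq\delta/3$;
\item[(ii)] every column of $A$ has squared norm at most $5H^2m$;
\item[(iii)] $\|r\|_2\leq\delta\sigma/(10H)$;
\item[(iv)] $\|A_S^TA_S/m-\Sigma\|_F\leq\sigma^2/2$.
\end{itemize}
For (i) and (ii), use the tail bound of Lemma \ref{lem:quad} with $x=\log(8n/\epsilon)\leq m$, and a union bound over the columns. For (iii) and (iv), the variance bound gives $\mathbb E\|r\|_2^2\leq2kH^2\|U\|_2^2/m$ and $\mathbb E\|A_S^TA_S/m-\Sigma\|_F^2\leq2k^2H^4/m$, and Markov's inequality applies.

On these events, $A_S$ has rank $k$, and $w':=A_S(A_S^TA_S)^{-1}r$ satisfies $\|w'\|_2^2\leq2\|r\|_2^2/(m\sigma^2)$. Hence $\|A^Tw'\|_\infty\leq\sqrt{10}H\|r\|_2/\sigma\leq\delta/3$, and $w+w'$ is a strict certificate.
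\end{proof}

\begin{remark}
This bound is uniform in an unknown input delay, the situation that motivates \cite{san11}. Indeed, we may take $U_j=0$ for $j\geq0$. If $\beta$ is replaced by $\zeta^{l}\beta$, with $0\leq l\leq Q-Q_0$, then $(Y,\zeta^{-l}U)$ is matched for the new system, and its peak, its norms, $H$, $k$ and $\sigma$ are unchanged.
\end{remark}

\subsection{Consequences}\label{sec:cons}
We return to the online IST of \cite{fos18}, with $\lambda,\mu>0$ and noisy blocks $\mathbf y_t=A_tv+\mathbf e_t$. It can be written as
$$x_t=\prox\left(x_{t-1}+\tau A_t^T(\mathbf y_t-A_tx_{t-1})\right),\qquad\tau\|A_t\|_2^2\leq1,$$
where $\prox$ is the proximal map of $\tau\lambda R$. This map fixes the origin and is Lipschitz with constant $(1+\mu\tau)^{-1}$. Repeating a block covers the case of several steps per block.

\begin{proposition}\label{pr:ist}
Let $\|\mathbf e_t\|_2\leq\nu$ for all $t$.

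(a) If $\Delta:=R(v)-R(v+d)>0$ and $\|A_td\|_2\leq\nu$ for all $t$, then, with $C_d:=2\sqrt n+\eta\|d\|_2$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|x_t-v\|_2\geq\frac{\lambda\Delta-\nu^2}{\lambda C_d+\nu/\sqrt\tau}.$$

(b) If each $A_t$ has a certificate $w_t$ with $\|w_t\|_2\leq W$, then
$$\limsup_{t\to\infty}\|x_t-v\|_2^2\leq\frac{(\lambda W+\nu)^2}{2\mu}.$$
\end{proposition}
\begin{proof}
Put $r_t:=x_t-v$.

(a) The iterates are bounded, since $(1+\mu\tau)\|x_t\|_2\leq\|x_{t-1}\|_2+\|v\|_2+\sqrt\tau\nu$. For some $g_t\in\partial R(x_t)$,
$$(x_{t-1}-x_t)/\tau=A_t^T(A_tr_{t-1}-\mathbf e_t)+\lambda g_t .$$
The function $x\mapsto R(x+d)-R(x)$ is $C_d$-Lipschitz, so $\langle g_t,d\rangle\leq R(x_t+d)-R(x_t)\leq C_d\|r_t\|_2-\Delta$. Therefore,
$$\langle x_{t-1}-x_t,d\rangle/\tau\leq\nu\|r_{t-1}\|_2/\sqrt\tau+\nu^2+\lambda C_d\|r_t\|_2-\lambda\Delta .$$
Averaging over $t$ gives the claim, because the left side telescopes.

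(b) We have $v=\prox(v+\tau\lambda A_t^Tw_t)$. With $z_t:=\lambda w_t-\mathbf e_t$,
\begin{align*}
(1+\mu\tau)^2\|r_t\|_2^2&\leq\|r_{t-1}-\tau A_t^T(A_tr_{t-1}+z_t)\|_2^2\\
&\leq\|r_{t-1}\|_2^2-2\tau\langle A_tr_{t-1},A_tr_{t-1}+z_t\rangle+\tau\|A_tr_{t-1}+z_t\|_2^2\\
&\leq\|r_{t-1}\|_2^2+\tau\|z_t\|_2^2 .
\end{align*}
We conclude by iterating, since $(1+\mu\tau)^2-1\geq2\mu\tau$.
\end{proof}

Let $\rho>1$, and let $v+d$ be the multiple of Theorem \ref{th:index}(a), with factor $c$. Without noise, the average error of IST is at least $\Delta/C_d$ for every $\lambda$, step size, block length and input. This is compatible with bounded dynamic regret, which holds by \cite{fos18} when all blocks coincide. With noise, the entries of $A_td$ are samples of $(1-c)e$, so we may take $\nu=\sqrt m\|c\|_1\|e\|_\infty$. The bias then persists as $\nu\to0$ with $\lambda$ proportional to $\nu$ and $\eta,\tau$ fixed. Under the same tuning, the bound in (b) tends to zero.

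One may hope to remove the obstruction with lag-dependent weights, or with another strongly convex penalty as in \cite{wil17}. No single choice works for all systems.

\begin{proposition}\label{pr:penalty}
Let $P,Q\geq4$, and let $\widetilde R:\R^n\to\R$ be strongly convex. Among the systems with $P_0=Q_0=1$, or among those with $P_0=Q_0=2$, there is a non-empty open set of systems that satisfy Assumption \ref{as:sys} and have a multiple with smaller $\widetilde R$.
\end{proposition}
\begin{proof}
Fix a stable first-order pair $(\alpha,\beta)$. For $\deg c\leq3$ and $c(0)=1$, let $F(c)$ be the value of $\widetilde R$ at $(c\alpha,c\beta)$. If $F(c)<F(1)$ for some $c$, the claim follows by continuity. Otherwise $1$ minimizes $F$, which is strongly convex and locally Lipschitz. For some $C_1,C_2>0$ and small $\epsilon>0$, we then have
$$F(1-\epsilon\zeta)\geq F(1)+C_1\epsilon^2>F(1)+C_2\epsilon^3\geq F(1-\epsilon^3\zeta^3).$$
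Thus multiplying the second-order pair $(1-\epsilon\zeta)(\alpha,\beta)$ by $1+\epsilon\zeta+\epsilon^2\zeta^2$ lowers $\widetilde R$. The same is true for all nearby second-order pairs. These are stable, and the coprime ones form an open dense subset of them.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
\subsection{First-order systems}
Let $y_t=ay_{t-1}+bu_{t-1}$ with $0<|a|<1$ and $b\neq0$. Changing signs, and alternating them in time if necessary, we may assume $a,b>0$. A matched trajectory satisfies $1+\eta a=Y_{-1}=aY_{-2}+bU_{-2}$, so
$$\rho\geq\frac{1+\eta a}{a+b}.$$
If $a+b\geq1$, equality is attained by $Y_{-1-j}=U_{-1-j}=(1+\eta a)(a+b)^{-j}$, $j\geq1$. Therefore,
$$\rho<1\iff|a|+|b|>1+\eta|a|,\qquad\rho>1\iff|a|+|b|<1+\eta|a| .$$

When $a+b<1$, the multiple with $c=1+a\zeta$ has coefficients $a^2,b,ab$, and it already has a smaller penalty than $v$, for every $\eta$. If moreover $\eta=0$, $P=Q=N\geq2$ and the rows of $A$ span $\V$, the solution of \eqref{eq:bp} is
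$$y_t=a^Ny_{t-N}+b\sum_{q=1}^Na^{q-1}u_{t-q}.$$
Indeed, a trajectory with $U_{-1}=\dots=U_{-N}=Y_{-N}=1$ has $0<Y_{-p}<1$ for $1\leq p<N$, so it gives a strict certificate for this multiple. The columns in its support are independent, because $\alpha$ divides no non-zero monomial. The penalty thus selects the largest available orders, with $N+1$ coefficients instead of two.

The experiment in \cite{fos18} has $|a|=0.9$, $|b|\in\{0.7,0.8\}$ and $\eta=5\times10^{-5}$, so $\rho<0.63$. Its input is Gaussian with period $m=15\geq11=P+Q_0=Q+P_0$. By Theorem \ref{th:index}, each of its parameter values is almost surely recovered in the noise-free periodic regime. If the same input is recorded in a unit ten times smaller, however, $|b|$ becomes $0.07$ or $0.08$, and recovery fails for every $m$.

We next compute $E$ for $\eta=0$ and $a+b>1$. A trajectory is determined by $Y$ through $U_j=(Y_{j+1}-aY_j)/b$, and it is matched when $Y_{-1}=1$ and $Y_0=a+b$. For $0<\gamma\leq a$, take $Y_{-1-j}=\gamma^j$ and $Y_j=(a+b)\gamma^j$, $j\geq0$. The peak is at most one if $a\gamma\geq1-b$, and
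\begin{equation}\label{eq:curve}
\|Y\|_2^2=\frac{1+(a+b)^2}{1-\gamma^2},\qquad\|U\|_2^2=1+\frac{(1-a\gamma)^2+(a+b)^2(a-\gamma)^2}{b^2(1-\gamma^2)} .
\end{equation}
Define $\omega\geq0$ by $\omega b^2=a(\gamma+1/\gamma)-1-a^2$. For $j\notin\{-1,0\}$, we have $(\omega b^2+1+a^2)Y_j=a(Y_{j-1}+Y_{j+1})$. These are the stationarity conditions of the convex functional $\omega\|Y\|_2^2+\|U\|_2^2$ over matched trajectories. Hence, if $a\gamma\geq1-b$ and the two energies in \eqref{eq:curve} agree, their common value is $E$.

For $a=0.9$ and $b=0.7$, they agree when $2.88\gamma^2-6.408\gamma+1.8192=0$. The root $\gamma\approx0.3340$ exceeds $(1-b)/a=1/3$, so $E\approx4.007$. The threshold is about $8.01\log N$, twice that of a matrix with independent Gaussian entries and the same sparsity $k=2$. The ratio can be arbitrarily large. Indeed, $|U_j|\leq1$ on the past forces $Y_{-1-j}\geq1-jb$ for $0\leq j\leq1/b$, so that $E\geq1/(3b)$.

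\subsection{Positive poles and zeros}
Let
$$\alpha=\prod_i(1-p_i\zeta),\qquad\beta=b\,\zeta^{l}\prod_i(1-z_i\zeta),\qquad b\neq0,\quad l\geq1,$$
be coprime, with both products non-empty and all $p_i,z_i\in(0,1)$. The non-zero $a_p$ alternate in sign, starting from $a_1>0$, and the non-zero $b_q$ alternate as well. For a matched trajectory, consider
$$Y_{-1}=\sum_{p=1}^{P_0}a_pY_{-1-p}+\sum_{q=l}^{Q_0}b_qU_{-1-q}.$$
The left side is at least one. All terms on the right with $p<P_0$ or $q<Q_0$ are negative, and the term $q=l$ is at most $-|b|$. Since $|a_{P_0}|<1$ and $|b_{Q_0}|<|b|$,
$$\max\{|Y_{-1-P_0}|,|U_{-1-Q_0}|\}\geq\frac{1+|b|}{|a_{P_0}|+|b_{Q_0}|}>1 .$$
Thus $\rho>1$, and no certificate exists once each order is overestimated by one. This holds for every $\eta$ and every gain $b$, so rescaling the input does not help.

The family contains every system with $h_j=\sum_ic_ip_i^{j-1}$, where $c_i>0$ and there are at least two distinct $p_i\in(0,1)$, because the zeros of $\sum_ic_i/(z-p_i)$ interlace its poles. Such responses are typical of sampled thermal and RC networks.

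\section{CONCLUSIONS}
We have shown that sparse identification with overestimated orders is governed by a constrained reachability problem for the system itself. Its feasibility decides whether the Elastic-net can select the minimal model, and its optimal energy gives the exact leading constant in the number of Gaussian measurements. The threshold is proved for a fixed system and noise-free data, and its sufficiency part does not cover the boundary $\rho=1$. Sharp constants for noisy data, for growing sparsity, and for multivariable systems remain to be found.

\end{document}
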